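# Pair-Matching: The Exact Phase Transition for Any Number of Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pair-matching, an algorithm queries pairs of nodes of a hidden stochastic block model one at a time, and tries to hit as many edges as possible. Giraud, Issartel, Lehéricy and Lerasle predicted that nothing can be learned until the budget suffices to query all pairs of a subgraph above the information-theoretic threshold. We prove this prediction, with its exact constant, for fully adaptive strategies and every fixed number of communities. The result holds at bounded signal-to-noise ratio and diverging average degree. It includes five or more communities, where the threshold lies strictly below the Kesten–Stigum bound. More generally, no strategy learns the communities while the spectral radius of its query graph stays below the critical size. This also gives the critical budget per node and the exact adaptive query complexity of weak recovery. At bounded degree, we show that adaptivity does lower the threshold.

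## 1 Introduction

### 1.1 Motivation

The limits of community detection are known precisely when the observed pairs are fixed in advance. When testing a link is costly, however, each test is chosen in view of the previous ones. An experimenter can drop uninformative nodes, concentrate on groups that look dense, and amplify small fluctuations. It is not clear that the known thresholds say anything about such an experimenter.

### 1.2 Problem

Giraud, Issartel, Lehéricy and Lerasle [10] formalized this situation as *pair-matching*. A graph is drawn from a stochastic block model (SBM) with $K$ equal communities. A strategy queries $T$ distinct pairs, using each node at most $B$ times. Its sampling-regret is the expected number of queried pairs that join two different communities. Random sampling has regret about $(1-1/K)T$.

For $K=2$, they determined the optimal regret up to constant factors. They also proposed a location for the phase transition [10, Sections 3.1 and 5.2]. With $T$ queries one can observe a complete subgraph on $\sqrt{2T}$ nodes, so learning should begin when that subgraph crosses the information-theoretic threshold. This argument considers only non-adaptive designs. We ask whether its conclusion holds for all strategies.

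### 1.3 Contribution

Let $N_K$ be the number of nodes above which the communities of a fully observed SBM can be weakly recovered. We show that a strategy can beat random sampling when
$$\sqrt{2T}\wedge B\ \ge\ (1+\delta)N_K,$$
and that none can when $\sqrt{2T}\wedge B\le(1-\delta)N_K$. Here $\delta>0$ is arbitrary. For two communities and vanishing edge probabilities, the critical budget is the value $2/s^2$ suggested in [10], where $s=(p-q)^2/(p+q)$.

The main difficulty concerns many communities. There the transition is discontinuous, and second-moment bounds miss its location even for a fixed design. Interpolation methods locate it, but they need a design that is independent of the noise. We extend these methods to adaptive designs.

### 1.4 Related literature

The phase diagram of the SBM was predicted in [8]. At diverging degree, the threshold was established in [9] for two communities and in [14, 21] for more. Second-moment bounds appear in [3]. Fixed inhomogeneous designs are treated by information percolation in [1, 18] and by replica formulas in [5, 11].

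For adaptive designs, Yun and Proutière [24] studied recovery with vanishing error, and Basu et al. [4] studied exact recovery with neighbourhood queries. Adaptive detection of a planted clique or dense subgraph is considered in [12, 19], up to logarithmic or constant factors. These works do not locate the adaptive threshold for weak recovery.

Our proof borrows several ideas:

- The comparison of a free energy with a test function at a contact point comes from the Hamilton–Jacobi method of Mourrat [17].
- The control of a drift by the entropy of an enlargement of the filtration goes back to Yor [23]; see also [2].
- The pinning lemma is from [16, 20].
- The interpolation in our upper bound is that of [13].

### 1.5 Organization and notation

Section 2 gives the setting, Section 3 the results, and Section 4 discusses the assumptions. All proofs are in the appendix.

We write $\mathrm{KL}$, $I$ and $\mathrm{Ent}$ for relative entropy, mutual information and entropy. Norms are Euclidean or Frobenius, except for $\|\cdot\|_{\rm op}$. For families $g=(g_v)$ and $h=(h_v)$ of symmetric matrices indexed by nodes, $\langle g,h\rangle=\sum_v\mathrm{Tr}(g_vh_v)$, and $g\succeq0$ means that each $g_v$ is positive semidefinite. An $n\times n$ matrix acts on such families by $(Sh)_v=\sum_uS_{vu}h_u$.

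## 2 Setting and Problem Formalization

### 2.1 $K$-Classes SBM

Fix $K\ge2$ and put $d=K-1$. The $n$ nodes are split uniformly at random into $K$ communities of equal size. Given this partition, the edge indicators $A_e$ are independent. They have mean $p$ within communities and $q$ between them, where $0<q<p\le1/2$.

We encode the community of $v$ by a vertex $x_v$ of a regular simplex in $\mathbb R^d$, so that
$$x_{uv}:=\langle x_u,x_v\rangle=K\,\mathbf 1\{u,v\text{ in the same community}\}-1 .$$
The uniform law $\pi$ on the vertices is centred, with identity covariance. Set
$$\bar p=q+\frac{p-q}K,\qquad \varepsilon=\frac{p-q}{K\bar p},\qquad \lambda=\frac{\varepsilon^2\bar p}{1-\bar p}.$$
Then $\mathbb P(A_e=1\mid x)=\bar p(1+\varepsilon x_e)$. In the notation of [10], $\lambda=s_K/(K^2(1-\bar p))$. We let $n\to\infty$ under the following assumption.

**(A)** *$n\lambda\to\Lambda$ for some $\Lambda\in(0,\infty)$, and $n\bar p\to\infty$.*

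The signal-to-noise ratio $\Lambda$ may be arbitrarily large, and the degree may diverge arbitrarily slowly. Under (A), $\varepsilon\to0$.

### 2.2 Sequential Matching Strategies

A strategy $\psi$ chooses distinct pairs $e_1,\dots,e_T$. Each choice may depend on the earlier answers and on internal randomness, with no computational restriction. Let $\mathcal F_t$ be the information available after $t$ queries. Let $S_t$ be $\lambda$ times the adjacency matrix of the *query graph* $\{e_1,\dots,e_t\}$.

The class $\Psi_{B,T}$ consists of the strategies that use each node at most $B$ times. The number of queried pairs between communities is
$$N^{bad}(\psi,T)=\Big(1-\frac1K\Big)T-\frac1K\sum_{i\le T}x_{e_i}.\tag{2.1}$$
Drawing the partition at random is equivalent to the invariance to labelling required in [10].

### 2.3 The Static Threshold

For a $d\times d$ matrix $H\succeq0$, let $\varphi(H)$ be the relative entropy of $H^{1/2}x_1+W$ with respect to $W$. Here $x_1\sim\pi$ and $W$ is an independent standard Gaussian vector. Define
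$$\gamma_K=\inf_{H\succeq0,\ H\ne0}\frac{\|H\|^2}{4\varphi(H)},\qquad N_K=\frac{\gamma_K}{\lambda}.\tag{2.2}$$
Since $\varphi(H)\sim\|H\|^2/4$ near zero and $\varphi(H)\le\mathrm{Tr}H/2$, we have $0<\gamma_K\le1$.

This is the threshold given by the replica formula [14, 21]. The Kesten–Stigum bound corresponds to the value $1$. It is known that $\gamma_2=1$ [9], that $\gamma_K<1$ for $K\ge5$ [15], and that $\gamma_K\asymp(\log K)/K$ [3]. Our proofs use only the definition (2.2).

## 3 The Phase Transition of Pair-Matching

### 3.1 Main Results

**Theorem 1.** *Assume (A) and $T\asymp n^2$.*

1. *If $\limsup\lambda(\sqrt{2T}\wedge B)<\gamma_K$, then, uniformly over $\psi\in\Psi_{B,T}$,*
$$\mathbb E\,N^{bad}(\psi,T)=\Big(1-\frac1K+o(1)\Big)T .$$
2. *If $\liminf\lambda(\sqrt{2T}\wedge B)>\gamma_K$ and $T\le n(B\wedge n)/4$, there are $c>0$ and $\psi\in\Psi_{B,T}$ such that, for large $n$,*
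$$\mathbb E\,N^{bad}(\psi,T)\le\Big(1-\frac1K-c\Big)T .$$

The upper bound on $T$ in part 2 only leaves room to spend the budget. Part 1 follows from a stronger statement.

**Theorem 2.** *Assume (A) and fix $\rho<\gamma_K$. If $\|S_T\|_{\rm op}\le\rho$ whatever the answers, then, uniformly over such strategies,*
$$\sum_{u,v}\mathbb E\Big[\mathbb E[x_{uv}\mid\mathcal F_T]^2\Big]=o(n^2).$$

Indeed, $\|S_T\|_{\rm op}\le\lambda(\sqrt{2T}\wedge B)$. Since the queried pairs are distinct and $\mathcal F_T$-measurable, Theorem 2 gives $\mathbb E\sum_ix_{e_i}=o(n^2)$, and (2.1) yields part 1.

Say that an estimator $\hat x$ of the labels achieves *weak recovery* if $\liminf\mathbb E\|n^{-1}\sum_v\hat x_vx_v^\top\|^2>0$.

**Corollary 3.** *Assume (A). With at most $T$ adaptive queries, and at most $B$ per node, weak recovery is impossible if $\limsup\lambda\min(\sqrt{2T},B,n)<\gamma_K$. It is possible if the corresponding $\liminf$ exceeds $\gamma_K$.*

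In particular, when $\Lambda>\gamma_K$ and nodes are unconstrained, the critical fraction of pairs to query is $(\gamma_K/\Lambda)^2$.

The lower bound can be understood as follows. A strategy might start learning in two ways: its posterior could jump to an informative state, or a small correlation could grow through the selection of promising nodes.

To exclude jumps, we reveal in advance $O(n)$ bits describing the future design. As long as nothing has been learned, this shifts the mean of the answers by an amount that is asymptotically independent of the labels. The shift can be subtracted, after which the design behaves as if it were fixed.

To exclude growth, we show that small posterior means cannot be concentrated on few nodes. Selection then gains too little over a short period to sustain them.

### 3.2 Algorithm above the Threshold

Take $\delta>0$ small and $N=\lfloor(1+3\delta)N_K\rfloor$, so that $N\le\sqrt{2T}\wedge B$.

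> **Step 1: exploring a core-set.** Choose $N$ nodes. Reserve each of their pairs independently with probability $\delta$, and query the others.
>
> **Step 2: exploiting.** Compute $c_e=\mathbb E[x_e\mid\text{Step 1}]$ for each reserved pair. Query the half of these pairs with the largest $c_e$.
>
> **Step 3: completing the budget.** Query pairs not contained in the core-set, from a list fixed in advance.

We make no claim on the running time of Step 2. For $K\ge5$, it operates in a regime conjectured to be computationally hard [8].

## 4 Discussion

### 4.1 Bounded Degrees

The condition $n\bar p\to\infty$ cannot be removed from Theorem 2.

**Proposition 4.** *Let $K=2$, $p=a/n$ and $q=b/n$, with $a>b>0$ fixed and $(a-b)^2>2(a+b)$. Let $\chi\in(0,1)$ solve $\chi=1-e^{-\chi/\varepsilon^2}$. If $\liminf2\lambda^2T>\chi(2-\chi)$, then $T$ adaptive queries suffice for weak recovery.*

Here $\chi(2-\chi)<1=\gamma_2^2$, and $\chi\to0$ as $b/a\to0$. At bounded degree, adaptivity can therefore save an arbitrarily large factor.

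### 4.2 Scope of the Results

The threshold does not depend on $\Lambda$, but the constants in the proof do, so we do not cover $n\lambda\to\infty$. We also keep $K$ fixed. Conjecture 1 of [10], which concerns rates uniform in $K$ and polynomial-time strategies, is a different statement. The exact regret above the threshold remains open.

## Appendix A. Proof of the Lower Bound

### A.1 Outline of the Proof of Theorem 2

Fix $\gamma'=(\rho+\gamma_K)/2$. Constants $c,C$ depend only on $K,\Lambda,\rho$, unless a subscript indicates otherwise. By conditioning on the internal randomness, it suffices to treat an arbitrary sequence of deterministic strategies. Standard tools are collected in Appendix D.

Encode the answers by $\xi_i=\varepsilon(A_{e_i}-\bar p)/(1-\bar p)$. Then
$$|\xi_i|\le\varepsilon,\qquad \xi_i^2=\lambda+\varepsilon'\xi_i\quad\text{for a constant }|\varepsilon'|\le\varepsilon .\tag{A.1}$$
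Call *null* the law of $\xi_i$ when $A_{e_i}$ has mean $\bar p$. Given $x$ and the past, $\xi_i$ has density $1+\xi_ix_{e_i}$ with respect to the null law, and mean $\lambda x_{e_i}$. Let $\mathbb P_0$ be the law of the experiment when $x\sim\pi^{\otimes n}$.

We need a class of experiments that is stable under mild conditioning. All sequences below may be defined along a subsequence of $n$.

**Definition.** Let $\mathbb P$ be a probability on a space carrying $x,\xi_1,\dots,\xi_t$, and let $\mathcal G\supset\mathcal F_t$. The sequence $(\mathbb P,\mathcal G)$ is *admissible at time $t$* if
$$\mathrm{KL}\big(\mathbb P_{x,\xi_1,\dots,\xi_t}\,\|\,\mathbb P_0\big)+I(x;\mathcal G\mid\mathcal F_t)=o(n).$$

The model of Section 2 with $\mathcal G=\mathcal F_t$ is admissible, since the first term is $O(\log n)$. Admissibility is preserved by adding $o(n)$ information to $\mathcal G$, and in particular by pinning (Lemma 8).

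It is also preserved by conditioning on an event $\mathcal E$ whose probability is bounded below. Indeed, the displayed sum is the smallest relative entropy of $\mathbb P$ with respect to an extension of $\mathbb P_0$ under which $\mathcal G$ and $x$ are independent given $\mathcal F_t$. Moreover, $\mathbb P(\mathcal E)\,\mathrm{KL}(\mathbb P(\cdot|\mathcal E)\|\mathbb P')\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2$ for any $\mathbb P'$.

For a $\mathcal G$-measurable family $h\succeq0$, define the side observations $y^h_v=h_vx_v+h_v^{1/2}W_v$, with fresh standard Gaussian vectors $W_v$. The strategy never sees them. Put
$$\Phi(\mathcal G,h)=\tfrac12\,\mathbb E\sum_vx_v^\top h_vx_v-I(x;y^h\mid\mathcal G).$$

For $\tau\ge0$, let $t=\lfloor\tau n^2\rfloor\wedge T$. We consider two properties, each required of every pair admissible at time $t$.

- The strategy is *blind at $\tau$* if $\mathbb E\|\mathbb E[x|\mathcal G]\|^2=o(n)$.
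- It is *stable at $\tau$* if $\Phi(\mathcal G,a\,\mathrm{Id})\le\frac{d}{4(\gamma'-\rho)}a^2n+o(n)$ for each fixed $a>0$.

By pinning and Jensen's inequality, blindness implies
$$\sum_{u,v}\mathbb E\big[\mathbb E[x_{uv}|\mathcal G]^2\big]=o(n^2).\tag{A.2}$$

**Proposition 5.** *If the strategy is blind throughout $[0,\tau]$, it is stable at $\tau$.*

**Proposition 6.** *There is $\sigma_0=\sigma_0(K,\Lambda,\rho)>0$ such that a strategy that is blind and stable at $\tau$ is blind throughout $[\tau,\tau+\sigma_0]$.*

Blindness at $0$ follows from (D.2). Alternating the two propositions a bounded number of times gives blindness at $\tau=1/2$, where $t=T$. Then (A.2) proves Theorem 2.

### A.2 Conditioning on the Future

Let $(\mathbb P,\mathcal G)$ be admissible at time $t'$, and let $t\le t'$. Let $\Theta$ be $\mathcal G$-measurable, with at most $e^{O(n)}$ values. Set $\mathcal H_i=\mathcal F_i\vee\sigma(\Theta)$ and
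$$\beta_i=\mathbb E[\xi_i|\mathcal H_{i-1}],\qquad\mu_i=\mathbb E[\xi_i|\mathcal H_{i-1},x],\qquad c_i=\mathbb E[x_{e_i}|\mathcal H_{i-1}].$$
Write $\sum'$ for the sum over $t<i\le t'$.

**Lemma 7.**

1. *We have $\sum_{i\le t'}\mathbb E|\mu_i|=O(n)$ and $I(x;\mathcal G|\mathcal F_t)\le\frac\lambda2\sum'\mathbb Ex_{e_i}^2+o(n)$.*
2. *For each fixed $L>0$,*
$$\sum{}'\,\mathbb E\beta_ic_i\le(1+L)\lambda\sum{}'\,\mathbb Ec_i^2+\frac{\mathrm{Ent}(\Theta|\mathcal F_t)}L+o(n).$$
3. *Let $j\in\{1,2\}$, and let $z$ consist of $j$ independent copies of $x$ given $\mathcal G$. Then*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z|\Theta)\,\|\,\pi^{\otimes jn}\big)\le j\sum_{i\le t'}\mathbb E\beta_ic_i+(j-1)\lambda\sum_{i\le t'}\mathbb E\big[\mathbb E[x_{e_i}|\mathcal G]^2\big]+o(n).$$
4. *If the strategy is blind at time $t'$, then each of*
$$\sum_{i\le t'}\mathbb E\beta_ic_i,\qquad I(x;\Theta|\mathcal F_t),\qquad \sum{}'\,\mathbb E|\mu_i-\beta_i-\lambda x_{e_i}|$$
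*is at most $o(n)$.*

By (A.1) and part 1, the conditional second moments and variances of the $\xi_i$ used below equal $\lambda$, up to errors whose expected absolute values sum to $o(n)$. We use this without further comment.

**Proof.** Let $\varkappa_i$ be the relative entropy of the law of $\xi_i$ given $(\mathcal H_{i-1},x)$ with respect to its $\mathbb P_0$-law given $(\mathcal F_{i-1},x)$. The chain rule gives $\sum'\mathbb E\varkappa_i\le\mathrm{Ent}(\Theta|\mathcal F_t)+o(n)$. By (D.1), for bounded $(\mathcal H_{i-1},x)$-measurable $a_i$ and large $n$,
$$a_i(\mu_i-\lambda x_{e_i})\le\varkappa_i+\lambda a_i^2 .\tag{A.3}$$
Taking $a_i=\pm1$ and $t=0$ gives $\sum\mathbb E|\mu_i|=O(n)$. Taking $a_i=Lc_i$ gives part 2.

Put $\ell_i=\log(1+\xi_ix_{e_i})$. Comparing the answers with the null law and using admissibility,
$$I(x;\mathcal G|\mathcal F_t)\le\sum{}'\,\mathbb E\ell_i+o(n).\tag{A.4}$$
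Apply (A.3) with trivial $\Theta$ and $a_i=\pm a$, then let $a\to0$. This gives $\sum'\mathbb E|\mathbb E[\xi_i|\mathcal F_{i-1},x]-\lambda x_{e_i}|=o(n)$. A second-order expansion of $\ell_i$ completes part 1.

Now tilt the law of $\xi_i$ given $\mathcal H_{i-1}$ by the factor $1+\xi_ix_{e_i}$. The normalizing constant is $1+\beta_ix_{e_i}$. Let $\varkappa_i'$ be the relative entropy of the law of $\xi_i$ given $(\mathcal H_{i-1},x)$ with respect to this tilted law. Then
$$I(x;\xi_i|\mathcal H_{i-1})=\mathbb E\ell_i-\mathbb E\log(1+\beta_ix_{e_i})+\mathbb E\varkappa'_i\ \ge\ \mathbb E\ell_i-\mathbb E\beta_ic_i+\mathbb E\varkappa_i'.$$
Since $I(x;\mathcal G|\mathcal F_t)\ge I(x;\Theta|\mathcal F_t)+\sum'I(x;\xi_i|\mathcal H_{i-1})$, inequality (A.4) yields
$$I(x;\Theta|\mathcal F_t)+\sum{}'\,\mathbb E\varkappa_i'\le\sum{}'\,\mathbb E\beta_ic_i+o(n).\tag{A.5}$$
With $t=0$, this is part 3 for $j=1$.

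For $j=2$, the chain rule, convexity and (A.4) give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z|\Theta)\|\pi^{\otimes2n}\big)+\sum_{i\le t'}I(z;\xi_i|\mathcal H_{i-1})\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x|\mathcal G)\|\pi^{\otimes n}\big)\le2\sum_{i\le t'}\mathbb E\ell_i+o(n).$$
Tilting by $(1+\xi_ix^1_{e_i})(1+\xi_ix^2_{e_i})$ gives
$$I(z;\xi_i|\mathcal H_{i-1})\ge2\mathbb E\ell_i-2\mathbb E\beta_ic_i-\mathbb E\big[\mathbb E[\xi_i^2|\mathcal H_{i-1}]\,x^1_{e_i}x^2_{e_i}\big],$$
and part 3 follows.

Finally, blindness and (A.2) give $\lambda\sum_{i\le t'}\mathbb Ec_i^2=o(n)$. Letting $L\to\infty$ in part 2 shows that the right side of (A.5) is at most $o(n)$, for any $t$. The tilted law has mean $\beta_i+\lambda x_{e_i}+O(\varepsilon(\lambda+|\beta_i|))$. By (D.3) and Cauchy–Schwarz, the distances between these means and the $\mu_i$ have expected sum $o(n)$. This proves part 4. $\square$

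### A.3 Proof of Proposition 5

For $\eta\in(0,1)$, define the test functions
$$V_t(h)=\tfrac14\langle h,(\gamma'-S_t)^{-1}h\rangle,\qquad V_t^\eta(h)=V_t(h)-\eta\sum_v\log\det h_v .$$
The matrix $(\gamma'-S_t)^{-1}$ has nonnegative entries, so $V_t$ is nondecreasing on $\{h\succeq0\}$. Define the excess
$$\kappa(\tau)=\sup\ \limsup_n\frac1n\big\{\Phi(\mathcal G,h)-\mathbb EV^\eta_t(h)\big\}.$$
The supremum is over admissible pairs and $\mathcal G$-measurable $h\succ0$. It is finite, and it is attained by a diagonal argument.

Consider an interval $[\tau,\tau+\sigma]$ on which the strategy is blind, with corresponding times $t,t'$. Fix an integer $k\ge1$. Call an error *negligible* if it is at most
$$\sigma n\big(C_\eta k^{-1/2}+\omega_{\eta,k}(\sigma)\big)+o(n),$$
where $\omega_{\eta,k}(\sigma)\to0$ as $\sigma\to0$, uniformly in $\tau$. Steps 1–5 show that $n(\kappa(\tau+\sigma)-\kappa(\tau))$ is negligible.

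**Step 1: the contact point.** Let $(\mathbb P,\mathcal G',h)$ attain $\kappa(\tau+\sigma)$. We may take $h$ to maximize the objective conditionally on $\mathcal G'$. Put
$$Q=(\gamma'-S_{t'})^{-1}h,\qquad D=Q-2\eta h^{-1}.$$
By (D.5), the first-order condition says that $D_v$ is the conditional second moment of a posterior mean. Hence $0\preceq D_v\preceq C\,\mathrm{Id}$.

Since $h_v\preceq\gamma'Q_v\preceq C\,\mathrm{Id}+2\eta h_v^{-1}$, the $h_v$ are bounded. The $Q_v$ are bounded too, because $\gamma'Q=h+S_{t'}Q$ and $\|(S_{t'}Q)_v\|\le\lambda\sqrt n\|Q\|\le C$. As $2\eta h^{-1}\preceq Q$, we obtain
$$2c\eta\,\mathrm{Id}\preceq h_v\preceq C\,\mathrm{Id},\qquad 0\preceq D_v\preceq Q_v\preceq C\,\mathrm{Id}.$$

Let $\widetilde{\mathcal G}\supset\mathcal G'$ be admissible, and let $g\succeq-c\eta\,\mathrm{Id}$ be bounded and $\widetilde{\mathcal G}$-measurable. Maximality and a Taylor expansion of $V^\eta_{t'}$ give
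$$\Phi(\widetilde{\mathcal G},h+g)\le\Phi(\mathcal G',h)+\tfrac12\mathbb E\langle g,D\rangle+C_\eta\mathbb E\|g\|^2+o(n).\tag{A.6}$$

**Step 2: revealing the design in advance.** Let $\Delta=S_{t'}-S_t$ and $\delta_v=\sum_u\Delta_{vu}$, so that $\sum_v\delta_v\le C\sigma n$. Summing over dyadic levels shows that, along a subsequence, some $\theta\in\{2^{-k-1},\dots,2^{-2k}\}$ satisfies
$$\theta\,\mathbb E|U|\le C\sigma n/k,\qquad\text{where }U=\{v:\delta_v>\theta\}.$$
Also, $|U|\le M:=C4^k\sigma n$ surely. Let $\Delta^0$ be the restriction of $\Delta$ to $U^c\times U^c$, and put
$$R_v=\mathbf 1\{v\in U\}\sum_{u\notin U}\Delta_{vu}D_u .$$

Let $\Theta$ consist of $U$ and of roundings of $h$ and $R$ to a finite net of positive semidefinite matrices. Lemma 7 applies for each fixed mesh. Its $o(n)$ conclusions therefore persist when the mesh tends to zero slowly enough. We keep the names $h,R$ for the rounded families, which changes all expressions by $o(n)$.

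Set $\mathcal G=\mathcal F_t\vee\sigma(\Theta)$. By Lemma 7(4), $(\mathbb P,\mathcal G)$ is admissible at time $t$.

Write $y=y^h$. Add pins to $\mathcal G'$, so that $(\mathcal G',y)$ is decorrelated in the sense of Lemma 8. This preserves (A.6). Let $\mathcal G''$ be generated by $\mathcal G'$, the labels $x_U$ and further pins, so that $(\mathcal G'',y)$ is decorrelated too. By Lemma 7(1),
$$\mathcal J:=I(x;\mathcal G''|\mathcal G)\le C\sigma n/(k\theta)+o(n).$$
Let $m,m',m''$ be the means of $x$ given $y$ and $\mathcal G,\mathcal G',\mathcal G''$ respectively. Put $w_v=m_vm_v^\top$, and define $w',w''$ likewise.

**Step 3: the overlaps are close to $D$.** Let $g\succeq0$ be bounded and $\mathcal G'$-measurable. We claim that
$$\mathbb E|\langle g,w'-D\rangle|=o(n).\tag{A.7}$$
Apply (A.6) to $-ag$, use the convexity in (D.5), and let $a\to0$. This gives $\mathbb E\langle g,w'-D\rangle\ge-o(n)$.

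For the positive part, let $\mathcal E=\{\langle g,w'-D\rangle>0\}$. Consider the log-likelihood ratios (D.4), built from $\mathrm{law}(x|\mathcal G')$, at $h$ and at $h+ag$. By (D.5), their difference has conditional mean at least $\frac a2\langle g,w'\rangle$ given $(\mathcal G',y)$.

By the Gaussian Poincaré inequality, each of these ratios is within $O(\sqrt n)$, in $L^2$, of its mean given $(\mathcal G',x)$. At that cost we may replace the Gaussian noises in them by copies independent of $\mathcal E$. Using $\mathrm{law}(x|\mathcal G',\mathbf 1_{\mathcal E})$ in (D.4) can then only increase the expectation. Hence
$$\Phi\big(\mathcal G'\vee\sigma(\mathcal E),\,h+ag\mathbf 1_{\mathcal E}\big)\ge\Phi(\mathcal G',h)+\tfrac a2\,\mathbb E\langle g,w'\rangle\mathbf 1_{\mathcal E}-o(n).$$
Comparison with (A.6), followed by $a\to0$, proves (A.7).

Apply (A.7) to $g_u=\lambda^{-1}\Delta_{vu}\mathbf 1\{u\notin U\}H$, for any sequence of nodes $v$ and any fixed $H\succeq0$. We get
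$$\sum_v\mathbb E\Big\|\sum_{u\notin U}\Delta_{vu}(w'_u-D_u)\Big\|=o(n).\tag{A.8}$$
By decorrelation, the same holds with $m_u'x_u^\top$ in place of $w_u'$.

By (D.6), the values of $\Phi$ for $\mathcal G,\mathcal G',\mathcal G''$ differ by at most $\mathcal J$ wherever they are defined. Convexity, (A.6) and (A.7) therefore give, for fixed $a>0$,
$$\mathbb E\langle g,w''-w'\rangle\le2\mathcal J/a+C_\eta a\,\mathbb E\|g\|^2+o(n).$$
For $g=\mathrm{Id}$ and $a\le c\eta$, the perturbation $-ag$ gives the same bound on $\mathbb E\langle g,w'-w\rangle$. Taking $a=\sqrt\sigma$, with $\sigma$ small, we obtain
$$\mathbb E\|m''-m'\|^2+\mathbb E\|m'-m\|^2\le C_{\eta,k}\sqrt\sigma\,n+o(n).\tag{A.9}$$
Next take $g_v=\delta_v\mathbf 1\{v\notin U\}\mathrm{Id}$, for which $\|g\|^2\le C\theta\sigma n$, and $a=1/(\theta\sqrt k)$. This gives
$$\mathbb E\sum_{v\notin U}\delta_v\|m_v''-m_v'\|^2\le C_\eta\sigma n/\sqrt k+o(n).\tag{A.10}$$

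Since $|U|\le M$ and $\Delta_{vu}\le\lambda$, estimates (A.8) and (A.9) imply
$$\mathbb E\sum_{v\in U}\Big\|\sum_{u\notin U}\Delta_{vu}X_u-R_v\Big\|\le C_{\eta,k}\sigma^{1/4}M+o(n)\tag{A.11}$$
for each of the choices $X_u=w_u$, $X_u=w_u''$ and $X_u=m_ux_u^\top$.

**Step 4: the information in the new answers.** By (D.6) and the chain rule,
$$\Phi(\mathcal G',h)-\Phi(\mathcal G,h)=I(x;\mathcal G'|\mathcal G)-I(x;\mathcal G'|\mathcal G,y,x_U)-I(x_U;\mathcal G'|\mathcal G,y).\tag{A.12}$$
The first term is at most $\frac\lambda2\sum'\mathbb Ex_{e_i}^2+o(n)$ by Lemma 7(1).

For the second term, let $\mathcal A_i$ be generated by $\mathcal H_{i-1}$, $y$ and $x_U$, and let $a_i=x_{e_i}-\mathbb E[x_{e_i}|\mathcal A_i]$. Applying (D.1) to $\xi_ia_i$ gives
$$I(x;\xi_i|\mathcal A_i)\ge\mathbb E\mu_ia_i-\tfrac12(1+C\varepsilon)\,\mathbb E\big[a_i^2\,\mathbb E[\xi_i^2|\mathcal A_i]\big].$$
We have $\mathbb E\beta_ia_i=0$. By Lemma 7(4), the sum of these bounds is $\frac\lambda2\sum'\mathbb Ea_i^2-o(n)$. By Jensen's inequality, the first two terms of (A.12) thus total at most
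$$\frac\lambda2\sum{}'\,\mathbb E\big[\mathbb E[x_{e_i}|\mathcal G'',y]^2\big]+o(n).$$
We split this sum according to the position of $e_i$.

- Pairs inside $U$ contribute at most $C\lambda M^2$, which is negligible.
- For $v\in U$ and $u\notin U$, the conditional mean is $\langle x_v,m_u''\rangle$. By (A.11), these pairs contribute $\frac12\mathbb E\sum_vx_v^\top R_vx_v$, up to a negligible error.
- For pairs inside $U^c$, replacing $\mathcal G''$ by $\mathcal G'$ costs the mean squared difference of the two conditional means. By decorrelation and (A.10), the total cost is negligible. What remains is $\frac14\mathbb E\langle w',\Delta^0w'\rangle+o(n)$, which equals $\frac14\mathbb E\langle D,\Delta^0D\rangle+o(n)$ by (A.8).

For the last term of (A.12), let $\tilde y=y^R$ have independent noise. We claim that, up to a negligible error,
$$I(x_U;\mathcal G'|\mathcal G,y)\ge I(x_U;\tilde y|\mathcal G,y).\tag{A.13}$$
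For $z=(z_v)_{v\in U}$, tilt the law of $x_U$ given $(\mathcal G,y)$ by $\exp\sum_{v\in U}(\langle z_v,x_v\rangle-\frac12x_v^\top R_vx_v)$. Let $f(z)$ be minus the logarithm of the tilted probability of the true $x_U$. The partial derivatives of $f$ of orders one to three are bounded.

We have $\mathbb Ef(\tilde y)=\mathrm{Ent}(x_U|\mathcal G,y,\tilde y)$. Also, $\mathbb Ef(Z)\ge\mathrm{Ent}(x_U|\mathcal G',y)$ for every $(\mathcal G',y)$-measurable $Z$. Choose
$$Z_v=\sum(\xi_i-\beta_i)m_u,$$
where the sum is over $t<i\le t'$ such that $e_i=\{u,v\}$ with $u\notin U$.

By Lemma 7(4) and (A.11), $Z_v=R_vx_v+\sum(\xi_i-\mu_i)m_u$, up to errors whose expected norms have a negligible sum. The last sums are martingales in the filtration generated by $(\mathcal H_i,x,y)$, and at most one of them moves at each step. Their predictable covariances are close to $R_v$ by (A.11). Lemma 9 shows that $\mathbb Ef(Z)-\mathbb Ef(\tilde y)$ is negligible, which proves (A.13).

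Observing $(y,\tilde y)$ is equivalent to observing $y^{h+R}$. Collecting the terms gives, up to a negligible error,
$$\Phi(\mathcal G',h)\le\Phi(\mathcal G,h+R)+\tfrac14\mathbb E\langle D,\Delta^0D\rangle .\tag{A.14}$$

**Step 5: comparison of the test functions.** Define $R^*$ like $R$, with $Q$ in place of $D$, and put $E=\Delta Q-R^*$. Then $\|E_v\|\le C\delta_v$ outside $U$, and $\|E_v\|\le C\lambda M$ on $U$. Hence $\|E\|^2$ is negligible. Moreover,
$$h+R^*=(\gamma'-S_t)Q-E,\qquad 2\langle Q,E\rangle\ge\langle Q,\Delta Q\rangle+\langle Q,\Delta^0Q\rangle .$$
Expanding the quadratic form gives
$$4V_t(h+R^*)+\langle Q,\Delta^0Q\rangle\le\langle Q,(\gamma'-S_{t'})Q\rangle+C\|E\|^2=4V_{t'}(h)+C\|E\|^2 .$$
By admissibility, $\Phi(\mathcal G,h+R)\le n\kappa(\tau)+\mathbb EV_t^\eta(h+R)+o(n)$. Insert this in (A.14), and use $0\preceq D\preceq Q$ and $\det(h_v+R_v)\ge\det h_v$. The result is
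$$\kappa(\tau+\sigma)\le\kappa(\tau)+\sigma\big(C_\eta k^{-1/2}+\omega_{\eta,k}(\sigma)\big).$$

**Step 6: conclusion.** Sum this inequality over a subdivision of the interval of blindness. Letting $\sigma\to0$ and then $k\to\infty$ gives $\kappa(\tau)\le\kappa(0)$.

At time $0$, the maximizing $h$ is bounded, as in Step 1. Replacing $\mathrm{law}(x|\mathcal G)$ by $\pi^{\otimes n}$ in (D.4) costs at most their mean relative entropy, which is $o(n)$. The resulting expression is a sum over nodes, so (D.2) gives $\Phi(\mathcal G,h)\le\mathbb E\sum_v\varphi(h_v)+o(n)$. By (2.2),
$$\kappa(0)\le\sup_{H\succ0}\Big\{\Big(\frac1{4\gamma_K}-\frac1{4\gamma'}\Big)\|H\|^2+\eta\log\det H\Big\}\le C\eta^2 .$$
Take $h=a\,\mathrm{Id}$ in the definition of $\kappa(\tau)$, and let $\eta\to0$. This proves stability. $\square$

### A.4 Proof of Proposition 6

Let $t,t'$ correspond to $\tau$ and $\tau+\sigma$, with $\sigma\le\sigma_0$. Suppose that an admissible pair $(\mathbb P,\mathcal G)$ violates blindness at time $t'$. After pinning, we may assume that $\mathcal G$ is decorrelated. Put $m=\mathbb E[x|\mathcal G]$ and $w_v=m_vm_v^\top$.

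The empirical distribution of the $\|m_v\|$ lives in a compact space, so it converges in law along a subsequence. The support of the limit contains a distribution $\varpi$ with second moment $r>0$. Condition on neighbourhoods of $\varpi$ that shrink slowly. This preserves admissibility, decorrelation and $m$. The empirical distribution now converges to $\varpi$ surely.

**Step 1: $r$ is small.** Stability, (D.5), (D.6) and Lemma 7(1) give
$$\tfrac a2\,\mathbb E\|m\|^2\le\Phi(\mathcal G,a\,\mathrm{Id})\le\Phi(\mathcal F_t,a\,\mathrm{Id})+I(x;\mathcal G|\mathcal F_t)\le C(a^2+\sigma)n+o(n).$$
Taking $a=\sqrt\sigma$ yields $r\le C\sqrt\sigma$.

**Step 2: the posterior means are spread out.** Let $a>0$ be a continuity point of $\varpi$, with $\alpha:=\varpi((a,\infty))>0$. Let $\Theta$ list the nodes with $\|m_v\|>a$, together with the index and sign of a largest coordinate of $m_v$. Then
$$\mathrm{Ent}(\Theta)\le C\alpha^{2/3}n+o(n),\qquad\|\mathbb E[x|\Theta]\|^2\ge\alpha a^2n/d-o(n).$$
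Decorrelation gives $\lambda\sum_{i\le t'}\mathbb Ec_i^2\le Cr^2n+o(n)$.

Apply (D.2), Lemma 7(3) with $j=1$, and Lemma 7(2) from time $0$ with $L=\alpha^{1/3}/r$. We get
$$\alpha a^2\le C(r^2+r\alpha^{1/3}).$$
Since $a$ and $r$ are bounded, this implies $\alpha\le C(r/a^2)^{3/2}$. Integrating the tail gives $\sum_v\|m_v\|^{5/2}\le Cr^{5/4}n+o(n)$.

The new pairs are distinct, so Hölder's inequality gives
$$\Gamma:=\lambda\sum{}'\,\mathbb E\big[\mathbb E[x_{e_i}|\mathcal G]^2\big]\le\lambda(t'-t)^{1/5}\,\mathbb E\Big(\sum_v\|m_v\|^{5/2}\Big)^{8/5}+o(n)\le C\sigma^{1/5}r^2n+o(n).\tag{A.15}$$

**Step 3: the earlier queries cannot sustain $r$.** Fix $\zeta>0$. The Frobenius norm of $S_t$ is bounded, so only boundedly many of its eigenvalues exceed any fixed level in absolute value. Given $\mathcal F_t$, the possible values of $S_tw$ can therefore be partitioned into $C_\zeta$ cells of diameter at most $\zeta\sqrt n$.

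Let $\Xi$ be the index of the cell, and let $b=\mathbb E[w|\mathcal F_t,\Xi]$. Then
$$\langle w,S_tw\rangle\le\langle b,S_tb\rangle+C\zeta n,\qquad\sum_v\mathrm{Tr}\,b_v=(r+o(1))n .$$

Now let $\Theta$ consist of $\Xi$ and a rounding of $b$ at mesh $\zeta$. The pair $(\mathbb P,\mathcal F_t\vee\sigma(\Xi))$ is admissible at time $t$, where the strategy is blind. Hence $\sum_{i\le t}\mathbb E\beta_ic_i\le o(n)$ by Lemma 7(4). Since $\mathrm{Ent}(\Theta|\mathcal F_t)=O(1)$, Lemma 7(2) gives $\sum'\mathbb E\beta_ic_i\le2\Gamma+o(n)$. Lemma 7(3) with $j=2$ then yields
$$\sum_v\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_v^1,x_v^2|\Theta)\,\|\,\pi^{\otimes2}\big)\le\tfrac12\mathbb E\langle b,S_tb\rangle+5\Gamma+C\zeta n+o(n).\tag{A.16}$$

We have $\mathbb E[x_v^1x_v^{2\top}|\Theta]=b_v+O(\zeta)$. Under $\pi^{\otimes2}$, the variable $x_v^{1\top}Hx_v^2$ is centred, has variance $\|H\|^2$, and is bounded by $d\|H\|$.

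Let $\mathcal B=\{v:\|b_v\|>a_0\}$, for a small constant $a_0$. Apply (D.1) with $H$ equal to the above conditional mean when it is small, and to a small multiple of it otherwise. Since $\rho<1$, the left side of (A.16) is at least
$$\mathbb E\Big[\frac{1+\rho}4\|b_{\mathcal B^c}\|^2+c\|b_{\mathcal B}\|^2\Big]-C\zeta n .$$

On the other hand, $|\mathcal B|\le Crn$. The rows of $S_t$ indexed by $\mathcal B$ thus have Frobenius norm at most $C\sqrt r$, and
$$\langle b,S_tb\rangle\le\rho\|b_{\mathcal B^c}\|^2+C\sqrt r\,\|b\|^2 .$$
For $\sigma_0$ small, Step 1 allows us to absorb the last term. So $c\,\mathbb E\|b\|^2\le5\Gamma+C\zeta n+o(n)$.

By Cauchy–Schwarz, $\|b\|^2\ge r^2n/d-o(n)$. Use (A.15), and let $n\to\infty$ and then $\zeta\to0$. We obtain $r^2\le C\sigma^{1/5}r^2$, a contradiction for $\sigma_0$ small. $\square$

## Appendix B. Proof of the Upper Bound

**Step 1 is informative.** For small $\delta$, we have $\lim(1-\delta)\lambda N>\gamma_K$. By (2.2), some fixed $H\succeq0$ satisfies
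$$\varphi(H)-\frac{\|H\|^2}{4(1-\delta)\lambda N}\ge c>0$$
for large $n$. In this appendix, $c$ may depend on $\delta$.

For $z\in[0,1]$, observe each pair of the core-set with probability $(1-\delta)z$. Observe also the side observations of its nodes with $h_v=(1-z)H$. Let $f_H(z)$ be the relative entropy of these data with respect to null answers and pure Gaussian noise. Superadditivity gives $f_H(0)\ge N\varphi(H)$.

Write $\mathbb E_z$ for the posterior expectation, and put $Y=\sum_v\mathbb E_z[x_v]\mathbb E_z[x_v]^\top$. Adding a pair $e$ increases the relative entropy by $(\frac12+O(\varepsilon))\lambda\,\mathbb E[\mathbb E_z[x_e]^2]$. It changes posterior probabilities by a factor $1+O(\varepsilon)$. Together with (D.5), this gives
$$f_H'(z)=\frac{(1-\delta)\lambda}4\sum_{u,v}\mathbb E\big[\mathbb E_z[x_{uv}]^2\big]-\frac12\mathbb E\,\mathrm{Tr}(HY)+o(n).$$

For two posterior samples, $\sum_{u,v}\mathbb E_z[x_{uv}]^2=\mathbb E_z\|\sum_vx_v^1x_v^{2\top}\|^2\ge\|Y\|^2$. Completing the square gives $f_H'\ge-\|H\|^2/(4(1-\delta)\lambda)-o(n)$. Hence $f_H(1)\ge cn$.

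Now $f_0(1)=f_H(1)$ and $f_0(0)=0$. For $H=0$, the sum in the derivative increases with $z$. Therefore
$$\sum_{u,v}\mathbb E\big[\mathbb E[x_{uv}\mid\text{Step 1}]^2\big]\ge cn^2 .\tag{B.1}$$
By exchangeability, and since one answer changes the posterior by $O(\varepsilon)$, we also have $\mathbb E\sum_{e\text{ reserved}}c_e^2\ge cn^2$.

**Step 2 gains a constant fraction.** The reserved pairs are independent of the labels, so $\mathbb E|\sum_{e\text{ reserved}}c_e|=O(n)$. The largest half of a list of bounded numbers $c_e$ has sum at least $\frac14\sum|c_e|-|\sum c_e|-C$. The pairs of Step 2 thus satisfy $\mathbb E\sum x_e\ge cn^2$.

**The budget can be completed.** Put $B'=B\wedge(n-1)$. Fix a maximal graph with degrees at most $B'$ that contains all pairs of the core-set. Its unsaturated nodes form a clique, so it has at least $(3/8-o(1))nB'$ edges.

For small $\delta$, its edges outside the core-set suffice for Step 3 with probability $1-o(1)$. Otherwise, finish with the remaining reserved pairs. Every pair chosen independently of the answers has $\mathbb Ex_e=-d/(n-1)$. Equation (2.1) now proves Theorem 1(2). $\square$

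**Proof of Corollary 3.** We have $\|\sum_v\hat x_vx_v^\top\|^2=\sum_{u,v}\hat x_{uv}x_{uv}$. Below the threshold, its mean is $o(n^2)$ by Theorem 2. Above the threshold, run Step 1 and draw $\hat x$ from the posterior. The mean is then at least $cn^2$ by (B.1). $\square$

## Appendix C. Proof of Proposition 4

Choose $N=\lfloor(1+\delta)/\lambda\rfloor\le n$ nodes, with $\delta>0$ small. They induce an SBM of asymptotic average degree $(1+\delta)/\varepsilon^2$. By [6, Theorems 3.1 and 3.12], with high probability it has a giant component of size $(\chi_\delta+o(1))N$, where $\chi_\delta\to\chi$ as $\delta\to0$. All other components have size $O(\log n)$.

Explore by breadth-first search the components of $\lceil\log n\rceil$ random nodes among these $N$. With high probability this reveals the giant component. It queries only pairs that touch an explored component, and their number is $(\chi_\delta(2-\chi_\delta)+o(1))N^2/2\le T$.

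The induced SBM is above the Kesten–Stigum threshold. By [7, Theorems 4 and 5], with high probability the second eigenvalue of its non-backtracking matrix is simple, and thresholding the eigenvector gives positive overlap. The eigenvector of a simple eigenvalue is supported on one component. Positive overlap forces this to be the giant component, so the estimator can be computed from the queried pairs. Assign random labels to the other $n-N$ nodes. $\square$

## Appendix D. Probabilistic Inequalities

For probability measures $P,P'$ and a bounded function $f$,
$$\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f.\tag{D.1}$$
For a law $P$ of the labels with marginals $P_v$, superadditivity and Pinsker's inequality give
$$\mathrm{KL}(P\|\pi^{\otimes n})\ge\sum_v\mathrm{KL}(P_v\|\pi)\ge2\sum_v\|P_v-\pi\|_{\rm TV}^2\ge c\,\|\mathbb E_Px\|^2.\tag{D.2}$$
Cauchy–Schwarz and the Hellinger bound give
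$$(\mathbb E_Pf-\mathbb E_{P'}f)^2\le2(\mathbb E_Pf^2+\mathbb E_{P'}f^2)\,\mathrm{KL}(P\|P').\tag{D.3}$$

**Gaussian channels.** With $\nu=\mathrm{law}(x|\mathcal G)$, the quantity $\Phi(\mathcal G,h)$ is the mean of the log-likelihood ratio
$$\log\int\exp\Big(\sum_v\langle y^h_v,x'_v\rangle-\tfrac12x_v'^\top h_vx_v'\Big)\nu(dx').\tag{D.4}$$
The matrix I-MMSE formula [22] states that, for $\mathcal G$-measurable $g$,
$$\frac d{da}\Phi(\mathcal G,h+ag)=\frac12\mathbb E\sum_vm_v^\top g_vm_v,\qquad m=\mathbb E[x|\mathcal G,y^{h+ag}].\tag{D.5}$$
For $g\succeq0$, this derivative increases with $a$ by Jensen's inequality. So $\Phi$ is convex in such directions. If $\mathcal G\subset\mathcal G'$ and $h$ is $\mathcal G$-measurable, the chain rule gives
$$0\le\Phi(\mathcal G',h)-\Phi(\mathcal G,h)=I(x;\mathcal G'|\mathcal G)-I(x;\mathcal G'|\mathcal G,y^h).\tag{D.6}$$

**Lemma 8** (Pinning [16, 20]). *Let $\mathcal A$ be any $\sigma$-field. Choose $\ell$ uniformly in $\{0,\dots,\lfloor\sqrt n\rfloor\}$, and add to $\mathcal A$ the positions and labels of $\ell$ independent uniform nodes. This adds information $O(\sqrt n)$ about $x$. The resulting field $\mathcal A'$ is* decorrelated*, meaning that*
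$$\sum_{u,v}\mathbb E\|\mathrm{Cov}(x_u,x_v|\mathcal A')\|^2=o(n^2).$$

**Proof.** The average of $I(x_u;x_v|\mathcal A')$ over $u,v$ and $\ell$ telescopes, and is at most $(\log K)/\sqrt n$. Apply Pinsker's inequality. $\square$

**Lemma 9** (Lindeberg replacement). *Let $(\mathcal N_v)_{v\in U}$ be $\mathbb R^d$-valued martingales started at zero, with increments bounded by $C\varepsilon$. Suppose that at each step at most one of them, chosen predictably, moves. Let $\Sigma_v$ be their final predictable covariances.*

*Suppose that $U$, bounded matrices $R_v\succeq0$ and a function $f$ are known at the start. Assume that $|U|\le M$ and that $f$ has bounded partial derivatives of orders one to three. If $\mathbb E\sum_{v\in U}\|\Sigma_v-R_v\|\le\omega M$ with $0<\omega\le1$, then*
$$\big|\mathbb Ef(\mathcal N)-\mathbb Ef\big((R_v^{1/2}W_v)_v\big)\big|\le CM(\omega^{1/4}+\varepsilon).$$

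**Proof.** Put $\zeta=\sqrt\omega$. Stop $\mathcal N_v$ just before its predictable covariance would cease to be $\preceq R_v+\zeta\,\mathrm{Id}$. At each time, complete the stopped martingale by an independent Gaussian vector, so that the two covariances add up to $R_v+\zeta\,\mathrm{Id}$.

Each step replaces a Gaussian increment by a martingale increment with the same first two conditional moments. By Taylor's formula, the total change in $\mathbb Ef$ is at most $C\varepsilon M$.

The expected number of stopped martingales is at most $\zeta M$. At the start, the completed vector is therefore within mean squared distance $C\zeta M$ of $(R_v^{1/2}W_v)_v$. At the end, it is within mean squared distance $C\zeta M$ of $\mathcal N$. The bound on first derivatives and Cauchy–Schwarz conclude the proof. $\square$
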